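# Euclidean Projections as Root Finding: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the Euclidean projection onto the $\ell_1$ ball and onto the specialized polyhedra of Shalev-Shwartz and Singer (2006). Liu and Ye (2009) reduced both to root finding by Lagrangian duality. We give a short, self-contained proof of their main theorem, which concerns the polyhedra. All of its cases follow from comparing a single number with $0$ and with the radius, and optimality follows from one inequality. The same comparison merges the cases into one formula, of which the $\ell_1$ ball projection is the symmetric instance. The linear-time bound for bisection follows.

## 1. Introduction

For a nonempty closed convex set $G\subseteq\mathbb R^n$ and a vector $\mathbf v\in\mathbb R^n$, let

$$\pi_G(\mathbf v)=\arg\min_{\mathbf x\in G}\tfrac12\|\mathbf x-\mathbf v\|^2 \tag{1}$$

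be the unique point of $G$ nearest to $\mathbf v$. Given $z>0$, $C>0$ and $1\le p<n$, we study the sets

$$G_1=\{\mathbf x\in\mathbb R^n : \|\mathbf x\|_1\le z\}, \tag{2}$$

$$G_2=\{(\overline{\mathbf x},\underline{\mathbf x})\in\mathbb R^p\times\mathbb R^{n-p} : \overline{\mathbf x}\ge0,\ \underline{\mathbf x}\ge0,\ \|\overline{\mathbf x}\|_1=\|\underline{\mathbf x}\|_1\le C\}. \tag{3}$$

Projection onto the ball $G_1$ is the inner step of projected gradient methods for the Lasso (Tibshirani, 1996). Its solution by thresholding goes back to the work of Held et al. (1974) on the simplex. Brucker (1984) and Duchi et al. (2008) gave exact algorithms, and Condat (2016) surveys the subject. Daubechies et al. (2008, Lemmas 4.1 and 4.2) have a short proof of the thresholding formula, in which the threshold is chosen first and optimality is checked afterwards.

The set $G_2$ comes from label ranking. Shalev-Shwartz and Singer (2006) projected onto it by sorting and then optimizing over the common sum of the two blocks. Liu and Ye (2009, Theorem 2) showed that the roots of three scalar functions determine the projection. Li et al. (2014) used the version without the bound $C$, referring to Liu and Ye for the argument. Lapin et al. (2018) gave a variable-fixing algorithm. Recently, Wu and Ding (2026) used the Karush–Kuhn–Tucker (KKT) conditions to reduce projection onto any hyperplane section of a polyhedron to root finding, given a projection oracle for the polyhedron.

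In this paper, we prove the theorem of Liu and Ye in full, using nothing beyond the Intermediate Value Theorem. We shift the two blocks of $\mathbf v$ in opposite directions until their positive parts have the same sum $M$. The three situations in the theorem turn out to be exactly $M\ge C$, $0<M<C$ and $M=0$.

**Notation:** We write $t_+=\max(t,0)$. Positive parts, absolute values, signs and shifts by a scalar act on vectors entrywise. For $\mathbf v=(\overline{\mathbf v},\underline{\mathbf v})$, the largest entries of the two blocks are $\overline v_{\max}$ and $\underline v_{\max}$.

**Organization:** Section 2 proves the two reformulations. Section 3 derives the running time and compares the proof with earlier ones. Section 4 concludes.

## 2. Reformulation as Root Finding Problems

We begin with $G_2$, since the result for $G_1$ follows from it.

### 2.1. Projection onto the Specialized Polyhedra

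Let

$$A(\lambda)=\sum_{i=1}^{p}(\overline v_i-\lambda)_+,\qquad B(\lambda)=\sum_{j=1}^{n-p}(\underline v_j+\lambda)_+. \tag{4}$$

Both functions are continuous and nonnegative, with $A$ nonincreasing and $B$ nondecreasing. The auxiliary functions of Liu and Ye are

$$\overline g=A-C,\qquad \underline g=B-C,\qquad g=A-B.$$

Their *simplified KKT conditions* on a vector $\mathbf x^\star$ and scalars $\lambda^\star,\eta^\star$ are

$$\overline{\mathbf x}^\star=(\overline{\mathbf v}-\lambda^\star-\eta^\star)_+,\qquad \underline{\mathbf x}^\star=(\underline{\mathbf v}+\lambda^\star)_+, \tag{5}$$

$$m:=\|\overline{\mathbf x}^\star\|_1=\|\underline{\mathbf x}^\star\|_1\le C,\qquad \eta^\star\ge0,\qquad \eta^\star(C-m)=0. \tag{6}$$

The next lemma records where $A$ and $B$ meet the levels $C$ and $0$.

**Lemma 1** *The function $g$ has a root. The functions $\overline g$ and $\underline g$ have unique roots $\overline\lambda\in[\overline v_{\max}-C,\overline v_{\max})$ and $\underline\lambda\in(-\underline v_{\max},-\underline v_{\max}+C]$. For every $\lambda$,*

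$$A(\lambda)<C\iff\lambda>\overline\lambda,\qquad B(\lambda)<C\iff\lambda<\underline\lambda, \tag{7}$$

$$A(\lambda)>0\iff\lambda<\overline v_{\max},\qquad B(\lambda)>0\iff\lambda>-\underline v_{\max}. \tag{8}$$

**Proof:** The function $A$ decreases strictly up to $\overline v_{\max}$ and is zero from there on. Since $A(\overline v_{\max}-C)\ge C$, it crosses the level $C$ exactly once, in the stated interval. This proves the claims about $A$. Replacing $(\overline{\mathbf v},\lambda)$ by $(\underline{\mathbf v},-\lambda)$ gives those about $B$. By (8), $g(-\underline v_{\max})\ge0\ge g(\overline v_{\max})$, so $g$ has a root. □

We can now prove the main theorem.

**Theorem 1** (Liu & Ye, 2009, Theorem 2) *Let $\lambda_0$ be any root of $g$.*

*i) If $\overline\lambda\ge\underline\lambda$, put $\lambda^\star=\underline\lambda$ and $\eta^\star=\overline\lambda-\underline\lambda$.*

*ii) If $\overline\lambda<\underline\lambda$, put $\lambda^\star=\lambda_0$ and $\eta^\star=0$.*

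*In either case, the vector $\mathbf x^\star$ defined by (5) satisfies (6) and equals $\pi_{G_2}(\mathbf v)$.*

*If $\overline v_{\max}>-\underline v_{\max}$, then $g$ has only one root. Otherwise its roots form the interval $[\overline v_{\max},-\underline v_{\max}]$, case ii) applies, and $\mathbf x^\star=\mathbf 0$.*

**Proof:** Let $M=A(\lambda_0)=B(\lambda_0)$. At $\lambda=\lambda_0$, (7) and (8) become

$$\overline\lambda<\lambda_0\iff M<C\iff\lambda_0<\underline\lambda, \tag{9}$$

$$-\underline v_{\max}<\lambda_0\iff M>0\iff\lambda_0<\overline v_{\max}. \tag{10}$$

In each line, the three inequalities hold together or fail together. Hence $M<C$ exactly when $\overline\lambda<\underline\lambda$, and $M>0$ exactly when $-\underline v_{\max}<\overline v_{\max}$.

*Conditions (6).* In case i), both blocks of $\mathbf x^\star$ sum to $C$, and $\eta^\star\ge0$. In case ii), both sum to $M<C$, and $\eta^\star=0$. So (6) holds and $\mathbf x^\star\in G_2$.

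*Roots of $g$.* If $\overline v_{\max}>-\underline v_{\max}$, then (10) places every root below $\overline v_{\max}$. There $g$ is strictly decreasing, so the root is unique. Otherwise $M=0$, so case ii) applies and $\mathbf x^\star=\mathbf 0$. Then (10) places every root in $[\overline v_{\max},-\underline v_{\max}]$, and $A=B=0$ on that whole interval by (8).

*Optimality.* Let $\mathbf r=\mathbf v-\mathbf x^\star$. By (5), $\overline r_i\le\lambda^\star+\eta^\star$ and $\underline r_j\le-\lambda^\star$, with equality wherever $\mathbf x^\star$ is positive. Thus, for any $\mathbf y\in G_2$ whose blocks each sum to $m'$,

$$\mathbf r^T\mathbf y\le\eta^\star m'\le\eta^\star C=\eta^\star m=\mathbf r^T\mathbf x^\star. \tag{11}$$

If $\mathbf y\ne\mathbf x^\star$, it follows that

$$\|\mathbf y-\mathbf v\|^2-\|\mathbf x^\star-\mathbf v\|^2=\|\mathbf y-\mathbf x^\star\|^2+2\,\mathbf r^T(\mathbf x^\star-\mathbf y)>0.\qquad\square$$

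By (9), we have $\underline\lambda\le\lambda_0\le\overline\lambda$ in case i) and $\overline\lambda<\lambda_0<\underline\lambda$ in case ii). The cases therefore merge into one formula, valid for every $\mathbf v$ and every root $\lambda_0$ of $g$:

$$\pi_{G_2}(\mathbf v)=\Big(\big(\overline{\mathbf v}-\max(\overline\lambda,\lambda_0)\big)_+,\ \big(\underline{\mathbf v}+\min(\underline\lambda,\lambda_0)\big)_+\Big). \tag{12}$$

### 2.2. Projection onto the $\ell_1$ Ball

For $G_1$, the auxiliary function and the Lagrange dual function are

$$f(\lambda)=\sum_{i=1}^n(|v_i|-\lambda)_+-z,\qquad d(\lambda)=\min_{\mathbf x}\Big\{\tfrac12\|\mathbf x-\mathbf v\|^2+\lambda(\|\mathbf x\|_1-z)\Big\}.$$

Taking two equal blocks in (12) gives the following result.

**Theorem 2** (Liu & Ye, 2009, Lemma 1 and Theorem 1) *The function $f$ has a unique root $\overline\lambda$, which is positive exactly when $\|\mathbf v\|_1>z$. With $\lambda^\star=\max(\overline\lambda,0)$, the projection $\pi_{G_1}(\mathbf v)$ has entries*

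$$x_i^\star=\operatorname{sgn}(v_i)\,(|v_i|-\lambda^\star)_+,$$

*and $\lambda^\star$ is the only maximizer of $d$ on $[0,\infty)$.*

**Proof:** Apply Section 2.1 in $\mathbb R^{2n}$, with $\overline{\mathbf v}=\underline{\mathbf v}=|\mathbf v|$ and $C=z$. Then $f=\overline g$ is positive to the left of its unique root $\overline\lambda$ and negative to the right. Since $f(0)=\|\mathbf v\|_1-z$, the first claim follows.

As $B(\lambda)=A(-\lambda)$, we have $\underline\lambda=-\overline\lambda$ and may take $\lambda_0=0$. By (12), the projection of $(|\mathbf v|,|\mathbf v|)$ is $(|\mathbf x^\star|,|\mathbf x^\star|)$. In particular $\mathbf x^\star\in G_1$. For any $\mathbf y\in G_1$, we have $(|\mathbf y|,|\mathbf y|)\in G_2$, so

$$\|\mathbf y-\mathbf v\|\ge\big\||\mathbf y|-|\mathbf v|\big\|\ge\big\||\mathbf x^\star|-|\mathbf v|\big\|=\|\mathbf x^\star-\mathbf v\|.$$

Finally, minimizing entry by entry gives $d(\lambda)=\frac12\|\mathbf v\|^2-\frac12\|(|\mathbf v|-\lambda)_+\|^2-\lambda z$. Hence $d'=f$, and the signs of $f$ give the last claim. □

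## 3. Efficient Euclidean Projections

### 3.1. Euclidean Projections by Bisection

Each threshold in (12) can be found by a single bisection.

**Corollary 1** *For $0<\delta<C$, every entry of $\pi_{G_2}(\mathbf v)$ can be computed to within $\delta$ by two bisections, each taking at most $\lceil\log_2(C/\delta)\rceil$ steps of $O(n)$ arithmetic operations. For $\pi_{G_1}(\mathbf v)$, one bisection suffices, with $z$ in place of $C$.*

**Proof:** If $\overline v_{\max}\le-\underline v_{\max}$, return $\mathbf 0$. Otherwise $\overline g$ and $g$ are nonincreasing with unique roots, so $\max(\overline g,g)$ has the unique root $\max(\overline\lambda,\lambda_0)$. Likewise, the nondecreasing function $\max(\underline g,-g)$ has the unique root $\min(\underline\lambda,\lambda_0)$.

By Lemma 1 and (10), these roots lie in $[\overline v_{\max}-C,\overline v_{\max}]$ and $[-\underline v_{\max},-\underline v_{\max}+C]$, respectively. Both intervals have length $C$, and each function evaluation costs $O(n)$. An error of at most $\delta$ in a threshold changes each entry of (12) by at most $\delta$.

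For $G_1$, bisect $f$ on $[\|\mathbf v\|_\infty-z,\|\mathbf v\|_\infty]$ and use Theorem 2. □

For fixed radius and precision, this is the worst-case $O(n)$ bound of Liu and Ye. As in their paper, bisection returns an approximation to the projection.

### 3.2. Discussions

The original proof of Theorem 1 is the shortest complete one we know of in the literature. The present argument removes three parts of the original development.

1. **The KKT system.** Liu and Ye introduce $n+2$ multipliers, invoke the sufficiency of the KKT conditions, and eliminate $n$ of the multipliers by a case analysis (their Lemma 2). Inequality (11) replaces these steps.

2. **Trapping the root of $g$.** In case ii), they evaluate $\overline g$ and $\underline g$ at each other's roots and deduce the signs of $g$ there. This traps $\lambda^\star$, and a further comparison gives feasibility. Uniqueness comes from a six-part lemma whose proof is left to analogy. We evaluate only at the root of $g$. Feasibility is then (9), and the same comparison at level $0$, namely (10), settles uniqueness and the degenerate case.

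3. **A second duality argument.** They treat $G_1$ separately, through Slater's condition and strong duality. Here it follows from (12).

Several ingredients are not ours. The auxiliary functions, the two theorems and the use of bisection are due to Liu and Ye (2009). The common block sum is already the central variable of Shalev-Shwartz and Singer (2006), and $M$ is the block sum of the uncapped projection used by Li et al. (2014). Inequality (11) is the standard variational test for a projection. Choosing the threshold and then verifying it follows Daubechies et al. (2008), and for $G_1$ alone we claim no gain over their proof. The reduction of Wu and Ding (2026), applied to $G_2$, yields the function $\max(\underline g,-g)$ up to sign. It requires the inner projection to be solved first, and does not itself supply the test $\overline\lambda\ge\underline\lambda$ or the description of the roots.

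Our contribution is the comparison (9)–(10), with the resulting proof and formula (12).

## 4. Conclusion

We have given a short proof of the root finding reformulation of Liu and Ye. At a root of $g$, the two thresholded blocks have a common sum $M$, whose position relative to $0$ and $C$ decides every case of their theorem. One formula then gives the projection onto the specialized polyhedra, the projection onto the $\ell_1$ ball, and the linear-time bound for bisection.
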